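# A spectral iteration bound for a primal-dual interior point algorithm in convex quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a feasible primal-dual interior-point algorithm for convex quadratic programs with $n$ nonnegative variables and $m$ equality constraints. Its input includes a matrix $D+LL^T$, with $D\succeq0$ diagonal and $L$ having $k$ columns, that approximates the Hessian within a factor $\kappa$. From the starting point $x^0=w^0=e$, it reaches a duality gap below $\varepsilon$ in
$$O\left(\big(\sqrt{m+k}+\sqrt\kappa\big)\log^7n\,\log\frac n\varepsilon\right)$$
iterations, each made of a bounded number of matrix operations. If the eigenvalues of the Hessian decay like $j^{-\alpha}$, the classical factor $\sqrt n$ becomes $\sqrt m+n^{\alpha/(2\alpha+2)}$ up to logarithms, although the Hessian has full rank and is ill-conditioned. There is no gain when $m$ is proportional to $n$.

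**Subject Classification:** 90C20, 90C51.

**Keywords:** Convex quadratic programming, Primal-dual interior point method, Iteration complexity, Gaussian smoothing.

## 1. Introduction

Path-following methods solve convex quadratic programs (CQP) in $O(\sqrt n\log(n/\varepsilon))$ iterations [12]. Many search directions attain this bound. Darvay [5] obtained new ones for linear optimization by transforming the centering equation, and Achache [1] extended this approach to CQP. Zaoui, Benterki and Khelladi [18, Theorem 4.1] proved the same bound for CQP with the direction of Darvay and Takács [6], starting from $x^0=w^0=e$.

Smaller bounds are known under structural assumptions. For linear programs, Lee and Sidford [10] replaced $\sqrt n$ by the square root of the rank, up to logarithms; see also [15]. Vladu [17] obtained the exponent $1/3$ for bound-constrained problems whose Hessian is an M-matrix. Without equality constraints, splitting methods converge at a rate governed by the square root of the condition number [7]. Recently, Jiang, Kyng and Zöcklein [8] solved linear programs with $O(\log(n/\varepsilon))$ long steps, each computed by a long sequence of coordinate updates.

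Many Hessians have neither low rank nor a small condition number, but become moderately conditioned once $k$ eigenvalues are set aside. For linear systems, conjugate gradients exploit this [2]. For CQP, one could run about $\sqrt\kappa$ splitting steps in the metric $D+LL^T$ and spend about $\sqrt{m+k}$ iterations on each. For a power-law spectrum, this product is no better than the two classical bounds.

In this paper we show that the product can be replaced by the sum $\sqrt{m+k}+\sqrt\kappa$, with all inner iterations counted. This lowers the exponent of $n$ in [18, Theorem 4.1] whenever $m$, $k$ and $\kappa$ are all at most $n^{1-c}$ for a fixed $c>0$. For example, when $m=0$ the exponent is $1/4$ for every Hessian spectrally equivalent to a two-dimensional grid Laplacian. It is $1/3$ in expectation for nonnegative least squares with a square matrix under Gaussian noise of constant relative size. The result concerns the number of sequential iterations, and we make no claim about the best arithmetic complexity.

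Several ingredients are known. The wide neighborhood comes from [9]. Computing a long step from a nonlinear equation whose solution is bounded in the $\ell_1$ norm follows [8]. We use Peaceman–Rachford splitting [11, 7], smoothing by convolution [4], and an auxiliary path for initialization [13]. Our smoothed objective is that of Gaussian variational approximation [14, 3], and its covariance plays the role of the ellipsoids in [10]. The main new step is an energy inequality that bounds the total work of tracking the smoothed subproblems along the splitting iteration.

Section 2 states the problem. Section 3 constructs the direction and the algorithm. Section 4 proves the complexity bound, Section 5 applies it to examples, and Section 6 concludes.

## 2. The problem statement

We study
$$\min\left\{\tfrac12x^TGx+r^Tx:\ Mx=b,\ x\ge0\right\},\tag{CQP}$$
where $G\in\mathbb R^{n\times n}$ is symmetric positive semidefinite, $n\ge2$, and $M\in\mathbb R^{m\times n}$ has rank $m$, with $0\le m<n$. A triple $(x,\lambda,w)$ is strictly feasible if
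$$Mx=b,\qquad M^T\lambda-Gx+w=r,\qquad x,w>0.$$
Its duality gap is $x^Tw$. Products, quotients and roots of vectors are coordinatewise, and $e$ is the vector of ones.

**Assumption (A).** We are given a diagonal matrix $D\succeq0$, a matrix $L\in\mathbb R^{n\times k}$ and a number $\kappa\ge1$ such that
$$d^T(D+LL^T)d\le d^TGd\le\kappa\,d^T(D+LL^T)d\qquad\text{whenever }Md=0.$$

Every problem satisfies (A) with $D=0$, $k=n$ and $\kappa=1$. We switch to that choice if $k>n$ or $\kappa>n$, and we append a zero column to $L$ if $k=0$. Hence we may assume $1\le k\le n$ and $\kappa\le n$.

Let $\mathcal N(\eta)$ be the set of strictly feasible triples with
$$xw\ge\eta e,\qquad x^Tw\le40n\eta.$$
A feasible point with $x=w=e$ belongs to $\mathcal N(1)$. At a point of $\mathcal N(\eta)$, put $v=\sqrt{xw/\eta}$, $T=\operatorname{diag}(x/v)$ and
$$\bar M=MT,\qquad\bar G=TGT/\eta,\qquad\bar D=TDT/\eta,\qquad\bar L=TL/\sqrt\eta.$$
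Then $v\ge e$, $\|v\|^2\le40n$, and the scaled data satisfy (A). As in [18], a vector $d_v$ determines a direction through
$$\bar Md_x=0,\qquad\bar M^Td_\lambda-\bar Gd_x+d_w=0,\qquad d_x+d_w=d_v.\tag1$$
The first two equations give
$$d_x^Td_w=d_x^T\bar Gd_x\ge0,\qquad\text{hence}\qquad\|d_x\|^2+\|d_w\|^2\le\|d_v\|^2.\tag2$$
In particular, (1) has a unique solution. The full step is
$$(x_+,\lambda_+,w_+)=(x+xd_x/v,\ \lambda+\eta d_\lambda,\ w+wd_w/v).$$
It preserves the linear constraints, and $x_+w_+=\eta(v+d_x)(v+d_w)$.

An *iteration* means a bounded number of matrix products, factorizations and linear solves of order $O(n)$, together with $O(n)$ scalar operations. An iteration of [18] is of this kind. Arithmetic is exact, and scalar operations include square roots, exponentials, logarithms and the normal distribution function.

## 3. New search direction

### 3.1 A piecewise linear centering equation

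Put $\omega=1/(1200n)$. Let $\theta_i=5$ if $v_i\le9/2$, and $\theta_i=4$ otherwise. Let $\varphi_i:\mathbb R\to\mathbb R$ be the continuous piecewise linear function with corners $(\frac15,\theta_i)$ and $(\theta_i,\frac15)$ and successive slopes $-1/\omega$, $-1$, $-\omega$. Its graph is symmetric about the diagonal, and its breakpoints are at distance at least $\frac12$ from $v_i$.

We replace the centering equation by $v+d_w=\varphi(v+d_x)$. Define $Q=\bar G+\frac\omega2I$ and functions $F_i$ by
$$F_i'(a)=v_i-\varphi_i(v_i+a)-\tfrac\omega2a,\qquad\text{so that}\qquad\tfrac\omega2\le F_i''\le\tfrac1\omega.$$
The new equation and the first two equations of (1) are the optimality conditions of
$$\min\Big\{\tfrac12d^TQd+\sum_iF_i(d_i):\ \bar Md=0\Big\}.\tag3$$
Let $d^*$ be its unique solution. We compute an approximation $d$ of $d^*$ and use (1) with
$$d_v=d+\varphi(v+d)-v.\tag4$$

### 3.2 Splitting

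Put $N=n+k$, $\nu=m+k$, $\beta_i=\kappa^{1/4}(\bar D_{ii}+\omega/2)^{1/2}$ and
$$K=\begin{pmatrix}\operatorname{diag}(\beta)\\\kappa^{1/4}\bar L^T\end{pmatrix},\qquad Z=K(\ker\bar M)\subset\mathbb R^N.$$
The subspace $Z$ has codimension $\nu$. Let the columns of $U\in\mathbb R^{N\times\nu}$ be a basis of $Z^\perp$, and denote the rows of $U$ by $u_i^T$.

Let $\hat Q$ be the symmetric operator on $Z$ with $(Kd)^T\hat Q(Kd)=d^TQd$. By (A), its eigenvalues lie in $[\kappa^{-1/2},\kappa^{1/2}]$. With $\Pi$ the orthogonal projection onto $Z$, define
$$R=(I-\hat Q)(I+\hat Q)^{-1}\Pi,\qquad\text{so that}\qquad\|R\|\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\le1-\kappa^{-1/2}.\tag5$$

For $i\le n$, let $g_i$ be the inverse of $a\mapsto a+F_i'(a/\beta_i)/\beta_i$. For $i>n$, let $g_i$ be the identity. Each $g_i$ is piecewise linear, and $g_i'=\beta_i^2/(\beta_i^2+F_i'')$ for $i\le n$. Therefore
$$\frac{\omega^2}3\le g_i'\le1,\qquad\sup\phi\le\frac2{\omega^2}\inf\phi\quad\text{for }\phi=g_i'\text{ and }\phi=1-g_i'.\tag6$$
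Put $z^*=Kd^*$ and $s^*=(I-\hat Q)z^*$. The optimality conditions of (3), written in the variable $z=Kd$, give a vector $y^*$ with
$$z^*=g(s^*+Uy^*),\qquad U^Tz^*=0,\qquad s^*=R(2z^*-s^*).\tag7$$

### 3.3 Smoothing

Let $\xi$ and $\zeta$ be standard normal in $\mathbb R$ and $\mathbb R^\nu$. For a scalar function $\phi$, write $\bar\phi(a,\rho)=\mathbb E\,\phi(a+\rho\xi)$.

Fix *parameters* $s\in\mathbb R^N$ and $t>0$. A *pair* $(y,E)$ consists of $y\in\mathbb R^\nu$ and an invertible $\nu\times\nu$ matrix $E$. To a pair we associate
$$a=s+Uy,\quad\rho_i=\|E^Tu_i\|,\quad z_i=\overline{g_i}(a_i,\rho_i),\quad c_i=\overline{g_i'}(a_i,\rho_i),\quad C=\operatorname{diag}(c).$$
Here $g_i'$ is the right derivative. We call $z$ the *output* of the pair. Both $z_i$ and $c_i$ have closed forms in terms of the normal density and distribution function.

With $f_i'=g_i$, define
$$\Psi(y,E)=t^{-2}\sum_i\mathbb Ef_i\big(s_i+u_i^T(y+E\zeta)\big)-\log|\det E|.$$
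This function depends on $E$ only through $EE^T$. For symmetric positive definite $E$, it is strictly convex and tends to infinity at the boundary and at infinity. So it has a minimizer, which we call the *center* for $(s,t)$, and the corresponding $(y,EE^T)$ is unique.

The *chart* at a pair $(y,E)$ is the strictly convex function
$$\psi(h,H)=\Psi\big(y+Eh,\ E(I+H)\big),\qquad H=H^T,\quad I+H\succ0,$$
with the norm $(\|h\|^2+\|H\|_F^2)^{1/2}$ on its arguments. Gaussian integration by parts gives
$$\nabla\psi=\Big(t^{-2}E^TU^Tz,\ \operatorname{sym}\big(\Gamma(I+H)\big)-(I+H)^{-1}\Big),\qquad\Gamma=t^{-2}E^TU^TCUE,\tag8$$
where $\operatorname{sym}$ is the symmetric part, and $z$ and $C$ belong to the pair $(y+Eh,E(I+H))$. In particular, a center satisfies
$$U^Tz=0,\qquad E^TU^TCUE=t^2I.\tag9$$
We use two proximity measures for a pair: the norm $\sigma$ of the minimizer of its chart, and the computable quantity $\delta=\|\nabla\psi(0,0)\|$.

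### 3.4 The algorithm

Let $P=P_0\log n$, where $P_0$ is a sufficiently large absolute constant, and put
$$\tau=P^{-3},\qquad\vartheta=\big(\sqrt\nu/\tau+2\sqrt\kappa\big)^{-1},\qquad\delta_0=\vartheta\tau^2,\qquad t_0=\omega^5\delta_0.$$
Let $J$ be the least integer with $(1+\vartheta)^Jt_0\ge1/t_0$. Let $\mathcal B$ be the ball of radius $2P^{-2}$ about the origin of a chart. A pair is *accurate* if $\delta\le\delta_0$.

Given an accurate pair for $(s,t)$, an *attempt* to reach $(s',t')$ has two parts.

- **Predictor.** Replace $y$ by $y-(U^TCU)^{-1}U^TC(s'-s)$.
- **Corrector.** In the chart at the predicted pair, with parameters $(s',t')$, take $\lceil1280P^2\log(1/\delta_0)\rceil$ gradient steps with step size $1/(10P)$, starting at the origin.

The attempt succeeds if the iterates stay in $\mathcal B$ and the last pair is accurate for $(s',t')$. A *move* to $(s',t')$ makes one attempt. If it fails, the result is discarded, and we move recursively to the midpoint of $(s,t)$ and $(s',t')$ and then to $(s',t')$.

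> **Input:** $(x,\lambda,w)\in\mathcal N(\eta)$ with $\eta=\eta^0$; an accuracy $\varepsilon>0$; the data $D,L,\kappa$.
>
> **while** $x^Tw\ge\varepsilon$ **do**
>
> 1. Put $s^0_i=F_i'(0)/\beta_i$ for $i\le n$ and $s_i^0=0$ for $i>n$. Take $y=0$ and $E$ with $E^TU^T\operatorname{diag}(g'(s^0))UE=t_0^2I$. Let $\hat z^0$ be the output of this pair for $(s^0,t_0)$, and put $\pi=s^0-R(2\hat z^0-s^0)$.
> 2. For $j=0,\dots,2J-1$:
>    - if $j<J$, put $s^{j+1}=R(2\hat z^j-s^j)+\pi$ and $t_{j+1}=(1+\vartheta)t_j$;
>    - if $j\ge J$, put $s^{j+1}=R(2\hat z^j-s^j)$ and $t_{j+1}=t_j/(1+\vartheta)$;
>    - move to $(s^{j+1},t_{j+1})$, and let $\hat z^{j+1}$ be the output of the new pair.
> 3. Put $d_i=\hat z_i^{2J}/\beta_i$ for $i\le n$. Solve (1) with (4), take the full step, and replace $\eta$ by $\eta/2$.
>
> **end while**

**Figure 1.** Algorithm for CQP under Assumption (A).

## 4. Convergence and complexity analysis

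The symbol $\lesssim$ hides absolute constants independent of $P_0$. We use without further comment that $P$ exceeds any such constant.

We first show that an approximate solution of (3) gives a feasible full step that halves $\eta$.

**Lemma 4.1.** *If $\|d-d^*\|\le\omega^2/2$, then the full step defined by (1) and (4) ends in $\mathcal N(\eta/2)$.*

**Proof.** Put $p=v+d^*$, $q=\varphi(p)$ and $\ell_i=\max(p_i,q_i)$. On the middle piece of the graph of $\varphi_i$, both coordinates are at least $\frac15$, and $0.8\le p_iq_i\le6.76$. On the outer pieces, $\ell_i\ge\theta_i\ge4$ and the smaller coordinate is $\frac15-\omega(\ell_i-\theta_i)$. In all cases,
$$p_iq_i\le6.76+\ell_i/5,\qquad p_i+q_i\ge(1-\omega)\ell_i>0.$$
By (2), $(p-v)^T(q-v)\ge0$. Since $v\ge e$,
$$(1-\omega)\sum_i\ell_i\le v^T(p+q)\le p^Tq+\|v\|^2\le46.76n+\tfrac15\sum_i\ell_i.$$
Thus $\sum_i\ell_i\le60n$ and $p^Tq\le18.76n$. Also $\omega\ell_i\le0.05$, so $\min(p_i,q_i)\ge0.15$ and $p_iq_i\ge0.6$.

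The map (4) is $1/\omega$-Lipschitz. By linearity of (1) and by (2), the vectors $v+d_x$ and $v+d_w$ lie within $\omega/2$ of $p$ and $q$. They are therefore positive, and each product differs from $p_iq_i$ by at most $\omega\ell_i+\omega^2\le0.06$. The products are at least $\frac12$, and their sum is at most $20n$. ∎

The next lemma shows that the smoothed slopes vary slowly.

**Lemma 4.2.** *Let $\phi$ be $g_i'$ or $1-g_i'$, and let $\rho>0$.*

1. *For any standard normal variable $\xi'$, possibly dependent on $\xi$, we have $\mathbb E[\phi(a+\rho\xi)\xi'^2]\le P\bar\phi(a,\rho)$.*
2. *If $|a'-a|+|\rho'-\rho|\le\rho/(4P)$, then $\frac12\bar\phi(a,\rho)\le\bar\phi(a',\rho')\le2\bar\phi(a,\rho)$.*
3. *We have $|\partial_\rho\overline{g_i}|\le\sqrt P\min\big(\overline{g_i'},1-\overline{g_i'}\big)$.*

**Proof.** Parts 1 and 2 are trivial if $\phi\equiv0$. Otherwise, by (6), $\phi(a+\rho\xi)/\bar\phi$ is a probability density bounded by $2/\omega^2$. Denote expectation under it by $\tilde{\mathbb E}$. Jensen's inequality gives
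$$\exp\big(\tilde{\mathbb E}\xi'^2/4\big)\le\tilde{\mathbb E}\exp(\xi'^2/4)\le2\sqrt2/\omega^2,$$
which proves part 1.

Differentiating the Gaussian density gives $\rho\,\partial_a\log\bar\phi=\tilde{\mathbb E}\xi$ and $\rho\,\partial_\rho\log\bar\phi=\tilde{\mathbb E}\xi^2-1$. Both are at most $P$ in absolute value. Along the segment in part 2, $\log\bar\phi$ therefore changes by at most $\frac13$.

Finally, $\partial_\rho\overline{g_i}=\mathbb E[g_i'\,\xi]=-\mathbb E[(1-g_i')\xi]$. Part 3 follows from part 1 and the Cauchy–Schwarz inequality. ∎

We can now analyze the corrector.

**Lemma 4.3.** *Fix parameters $(s,t)$ and a pair.*

1. *If $\sigma\le P^{-2}$, the corrector started at this pair stays in $\mathcal B$ and returns an accurate pair.*
2. *If the pair is accurate, then $\sigma\le\tau$. Its numbers $c_i$ and $1-c_i$ are within a factor 2 of those of the center, and its output is within $\vartheta\tau t/12$ of that of the center.*

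**Proof.** Put $\tilde u_i=E^Tu_i$, so that $\Gamma=t^{-2}\sum_ic_i\tilde u_i\tilde u_i^T$. In both cases $\frac12I\preceq\Gamma\preceq2I$ at some point of $\mathcal B$. In case 1 this is the minimizer, where $\Gamma=(I+H)^{-2}$. In case 2 it is the origin.

Over $\mathcal B$, the numbers $a_i$ and $\rho_i$ vary by at most $4P^{-2}\|\tilde u_i\|$. By Lemma 4.2, each $c_i$ and each $1-c_i$ varies by at most a factor 2. Hence $\frac14I\preceq\Gamma\preceq4I$ on $\mathcal B$.

On $\mathcal B$, the second derivative of $\psi$ in a direction $(h',H')$ is $\Sigma_1+\Sigma_2$, where
$$\Sigma_1=t^{-2}\sum_i\mathbb E\big[g_i'\cdot(\tilde u_i^Th'+\tilde u_i^TH'\zeta)^2\big]\ge0$$
and the log-determinant term satisfies $\frac12\|H'\|_F^2\le\Sigma_2\le2\|H'\|_F^2$. Lemma 4.2(1) gives
$$\tfrac18\|h'\|^2-4P\|H'\|_F^2\le\Sigma_1\le8\|h'\|^2+8P\|H'\|_F^2.$$
Using $\Sigma_1+\Sigma_2\ge\Sigma_1/(16P)+\Sigma_2$, we obtain
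$$\frac1{128P}I\preceq\nabla^2\psi\preceq10P\,I\qquad\text{on }\mathcal B.\tag{10}$$

In case 1, the ball of radius $\sigma$ about the minimizer lies in $\mathcal B$. By (10), each gradient step multiplies the distance to the minimizer by at most $1-1/(1280P^2)$. At the last iterate $(h,H)$ we thus have $\|\nabla\psi\|\le\delta_0/2$.

Write this gradient as $(h_1,\operatorname{sym}(H_1(I+H)))$, with $H_1=\Gamma-(I+H)^{-2}$. By (8), the gradient at the origin of the chart of the new pair is $((I+H)h_1,(I+H)H_1(I+H))$. Its norm is at most twice as large, so the new pair is accurate.

In case 2, (10) shows that the outward derivative of $\psi$ is positive on the boundary of $\mathcal B$. So the minimizer $(h,H)$ lies in $\mathcal B$, and $\sigma\le128P\delta_0\le\tau$. This also proves the claim about $c_i$ and $1-c_i$.

Now let $c_i$ denote the values at the center. By Lemma 4.2, the $i$th coordinates of the two outputs differ by at most $2c_i(|\tilde u_i^Th|+\sqrt P\|H\tilde u_i\|)$. Since $c_i\le1$ and $\Gamma\preceq2I$ at the minimizer, the outputs differ by at most $4\sqrt P\,t\sigma\le512P^{3/2}\delta_0t\le\vartheta\tau t/12$. ∎

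Consider centers $(y,E)$ and $(y',E')$ for $(s,t)$ and $(s',t')$, with outputs $z$ and $z'$. Let $\Delta$ denote a primed quantity minus the unprimed one, and put $o=2z-s$. The *energy* of the segment from $(s,t)$ to $(s',t')$ is
$$S=\Delta z^T(\Delta s-\Delta z)+\nu(\Delta t)^2=\tfrac14\|\Delta s\|^2-\tfrac14\|\Delta o\|^2+\nu(\Delta t)^2.\tag{11}$$
Since only $E'E'^T$ matters, we may take $E'=E\Lambda$ with $\Lambda$ symmetric positive definite.

**Lemma 4.4.** *We have $S\ge\operatorname{tr}\big(\Lambda^{-1}(t\Lambda-t'I)^2\big)\ge0$. Moreover, with $o^*=2z^*-s^*$,*
$$\|o-o^*\|^2\le\|s-s^*\|^2+4\nu t^2.\tag{12}$$

**Proof.** Put $X=s+U(y+E\zeta)$ and $X'=s'+U(y'+E'\zeta)$. Integration by parts and (9) give
$$\mathbb E[U^Tg(X)]=0,\qquad\mathbb E[U^Tg(X)\zeta^T]=U^TCUE=t^2E^{-T},$$
and likewise for $X'$. Hence
$$\begin{aligned}\mathbb E\big[(g(X')-g(X))^T(X'-X)\big]&=\Delta z^T\Delta s+\operatorname{tr}\big((t'^2\Lambda^{-1}-t^2I)(\Lambda-I)\big)\\&=\Delta z^T\Delta s+\nu(\Delta t)^2-\operatorname{tr}\big(\Lambda^{-1}(t\Lambda-t'I)^2\big).\end{aligned}$$
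Since $0\le g_i'\le1$, the left side is at least $\mathbb E\|g(X')-g(X)\|^2\ge\|\Delta z\|^2$. This proves the first claim.

Now replace $X'$ by the constant vector $s^*+Uy^*$. By (7), the same computation gives $(z-z^*)^T(s-s^*)+\nu t^2\ge\|z-z^*\|^2$, which is (12). ∎

The following lemma is the key estimate. An attempt succeeds whenever the energy is small, even if individual coordinates move far across their breakpoints.

**Lemma 4.5.** *If $S\le\tau^2t^2$ and $\nu(\Delta t)^2\le\tau^2t^2$, then an attempt to reach $(s',t')$ from any accurate pair for $(s,t)$ succeeds.*

**Proof.** Let $(\hat y,\hat E)$ be the accurate pair, with slopes $\hat c_i$. By Lemma 4.3(2), we may write the center as $y=\hat y+\hat Eh$, $E=\hat E(I+H)$, with $\|(h,H)\|\le\tau$. Put $\tilde u_i=E^Tu_i$.

*Step 1: the covariance changes little.* By Lemma 4.4 and the hypotheses, all eigenvalues of $\Lambda$ are at most 2, and $\|\Lambda-(t'/t)I\|_F\le\sqrt2\,\tau$. So $\|\Lambda-I\|_F\le3\tau$. By (9),
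$$\sum_ic_i\tilde u_i\tilde u_i^T=t^2I,\qquad\sum_ic_i'\tilde u_i\tilde u_i^T=t'^2\Lambda^{-2}\preceq2t^2I.\tag{13}$$
Since $|\Delta\rho_i|\le\|(\Lambda-I)\tilde u_i\|$, it follows that
$$|\Delta\rho_i|\le3\tau\rho_i,\qquad\sum_ic_i'(\Delta\rho_i)^2\lesssim\tau^2t^2.\tag{14}$$

*Step 2: a scalar inequality.* Fix $i$ with $u_i\ne0$ and omit the index. Define
$$A=\int_a^{a'}\overline{g'}(\alpha,\rho)\,d\alpha,\qquad B=\Delta a-A,\qquad\gamma=\bar g(a',\rho')-\bar g(a',\rho).$$
Then $AB\ge0$ and $\Delta z=A+\gamma$. By Lemma 4.2 and (14),
$$|\gamma|\le2\sqrt P\min(c',1-c')\,|\Delta\rho|.\tag{15}$$
We claim that, for both $\tilde c=c$ and $\tilde c=c'$,
$$\tilde c\,|B|+(1-\tilde c)|A|\lesssim\sqrt{\tilde c\,AB}+PAB/\rho.\tag{16}$$

By Lemma 4.2(2), it suffices to prove this when $\tilde c$ is the value of $\overline{g'}(\cdot,\rho)$ at $a$ or at $a'$. We may assume $\Delta a\ne0$. Put $\ell=\min(|\Delta a|,\rho/(4P))$. Integrating over the part of length $\ell$ next to the chosen endpoint gives
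$$|A|\ge\tilde c\,\ell/2,\qquad|B|\ge(1-\tilde c)\ell/2.$$
So the left side of (16) is at most $4AB/\ell$. If $\ell=\rho/(4P)$, this equals $16PAB/\rho$. Otherwise $|A|\le2\tilde c\ell$ and $|B|\le\ell$, so $4AB/\ell\le4\sqrt{2\tilde cAB}$. This proves (16).

*Step 3: the energy controls $\sum_iA_iB_i$.* By (14), (15) and (16),
$$|\gamma|(|A|+|B|)\lesssim\sqrt P\,|\Delta\rho|\sqrt{c'AB}+P^{3/2}\tau AB.$$
Young's inequality and (15) now give an absolute constant $C_1$ such that
$$\Delta z\,(\Delta a-\Delta z)=(A+\gamma)(B-\gamma)\ge\tfrac12AB-C_1Pc'(\Delta\rho)^2.$$
For an index with $u_i=0$, the left side is nonnegative because $0\le g_i'\le1$. Since $U^T\Delta z=0$, the left sides sum to $\Delta z^T(\Delta s-\Delta z)\le S$. By (14),
$$\sum_{i:\,u_i\ne0}A_iB_i\lesssim P\tau^2t^2.\tag{17}$$

*Step 4: the predictor error.* Let $\tilde y$ be the predicted vector, and put $y_1=(y'-y)-(\tilde y-\hat y)$. Using $U^T\Delta z=0$ again,
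$$U^T\hat CUy_1=U^T(\hat C\Delta a-\Delta z)=\sum_{i:\,u_i\ne0}u_i\big(\hat c_iB_i-(1-\hat c_i)A_i-\gamma_i\big).$$
By Lemma 4.3(2), (15) and (16), the absolute value of the $i$th bracket is
$$\lesssim\sqrt{c_iA_iB_i}+PA_iB_i/\rho_i+\sqrt P\,c_i'|\Delta\rho_i|.$$
Multiply the identity by $E^T$ and take the inner product with a unit vector. For the first and third terms, use the Cauchy–Schwarz inequality and (13). For the second, use $\|\tilde u_i\|=\rho_i$. With (14) and (17), this gives
$$\|E^TU^T\hat CUy_1\|\lesssim(\sqrt P\tau+P^2\tau^2)t^2\lesssim\sqrt P\,\tau t^2.$$
Since $E^TU^T\hat CUE\succeq\frac12t^2I$, we obtain $\|E^{-1}y_1\|\lesssim\sqrt P\,\tau$.

In the chart at $(\tilde y,\hat E)$, the new center has coordinates $(h',H')$ with
$$h'=h+(I+H)E^{-1}y_1,\qquad(I+H')^2=(I+H)\Lambda^2(I+H).$$
Thus $\|h'\|\lesssim\sqrt P\,\tau$ and $\|H'\|_F\le\|(I+H')^2-I\|_F\lesssim\tau$. The predicted pair has $\sigma\lesssim P^{-5/2}$, hence $\sigma\le P^{-2}$, and Lemma 4.3(1) applies. ∎

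Next we check the initialization.

**Lemma 4.6.** *The pair chosen in step 1 of Figure 1 is accurate for $(s^0,t_0)$, and $\|\pi\|\le3/\omega$.*

**Proof.** We have $g_i(s_i^0)=0$. At its breakpoints, $g_i$ has absolute value at least $\beta_i/2\ge\omega$. Being 1-Lipschitz, $g_i$ is affine within distance $\omega$ of $s_i^0$. Therefore
$$|\hat z_i^0|\le\mathbb E\big[\rho_i|\xi|\,\mathbf 1_{\rho_i|\xi|>\omega}\big]\le\rho_i^2/\omega,\qquad|c_i-g_i'(s_i^0)|\le\rho_i^2/\omega^2.$$
The choice of $E$ gives $g_i'(s_i^0)\rho_i^2\le t_0^2$, so $\rho_i\le2t_0/\omega\le\omega$ by (6). By (8),
$$\delta\le t_0^{-2}\sum_i\Big(\frac{\rho_i^3}\omega+\frac{\rho_i^4}{\omega^2}\Big)\le\frac{32n\,t_0}{\omega^4}\le\delta_0.$$
Finally, $|F_i'(0)|\le4v_i$ and $\beta_i^2\ge\omega/2$ give $\|s^0\|\le1.1/\omega$. As $\|\hat z^0\|\le1$, we get $\|\pi\|\le2\|s^0\|+2\|\hat z^0\|\le3/\omega$. ∎

A single move may need many attempts. However, the energies of successive moves telescope, so the average number of attempts is bounded.

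**Lemma 4.7.** *Step 2 of Figure 1 makes at most $42J$ attempts, and the vector $d$ in step 3 satisfies $\|d-d^*\|\le\omega^2/2$.*

**Proof.** Let $S_j$ be the energy of the $j$th move. Split any segment into two halves. The values of $\|\Delta s\|^2$ and $(\Delta t)^2$ on the halves sum to half of their values on the whole. The values of $\|\Delta o\|^2$ sum to at least half. By (11), the two energies sum to at most half of the original energy.

Energies are nonnegative, so those of all dyadic subsegments of the $j$th move sum to at most $2S_j$. Each subsegment has $|\Delta t|\le\vartheta t$, and $\nu\vartheta^2\le\tau^2$. By Lemma 4.5, a failed attempt has energy greater than $\tau^2t_j^2/4$. Thus the move ends at an accurate pair after at most
$$8S_j/(\tau t_j)^2\tag{18}$$
failures.

Let $z^j$ be the output of the center for $(s^j,t_j)$, and put $o^j=2z^j-s^j$. Define $s^{2J+1}=R(2\hat z^{2J}-s^{2J})$ and
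$$X_j=\|s^{j+1}-s^j\|/t_j,\qquad Y_j=\|o^{j+1}-o^j\|/t_j.$$
The choice of $\pi$ gives $X_0=0$. By (11),
$$Y_j^2\le X_j^2+4\tau^2-4S_j/t_j^2.\tag{19}$$

The vector $s^{j+2}-s^{j+1}$ equals $R(o^{j+1}-o^j)$ plus two error terms. The first comes from using $\hat z$ in place of $z$, and has norm at most $\vartheta\tau t_{j+1}/2$ by Lemma 4.3(2). The second is $-\pi$ and occurs only when $j+1=J$. It obeys the same bound, by Lemma 4.6 and $t_J\ge1/t_0$.

By (5) and $2\vartheta\le\kappa^{-1/2}$, we have $\|R\|\,t_j/t_{j+1}\le1-\vartheta$. Hence $X_{j+1}\le(1-\vartheta)Y_j+\vartheta\tau$, and convexity gives
$$X_{j+1}^2\le(1-\vartheta)Y_j^2+\vartheta\tau^2.\tag{20}$$
By (19) and (20), $4S_j/t_j^2\le X_j^2-X_{j+1}^2+5\tau^2$. Summation yields
$$\sum_{j<2J}4S_j/t_j^2\le10J\tau^2.$$
By (18), there are at most $20J$ failures. Each creates two further attempts, so there are at most $42J$ attempts.

The same two inequalities give $X_{j+1}^2\le(1-\vartheta)X_j^2+4\tau^2$. Thus $X_{2J}^2\le4\tau^2/\vartheta\le n$. Write $s=s^{2J}$, and note that $t_{2J}=t_0$. From (5), (7), (12) and Lemma 4.3(2),
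$$\|s-s^*\|\le(\sqrt n+1)t_0+(1-\kappa^{-1/2})\big(\|s-s^*\|+2\sqrt\nu\,t_0\big).$$
Since $\kappa\le n$ and $\nu\le2n$, this gives $\|s-s^*\|\le5nt_0$. Using $z=(o+s)/2$ and (12) once more, we get $\|\hat z^{2J}-z^*\|\le7nt_0$. Therefore $\|d-d^*\|\le7nt_0\sqrt{2/\omega}\le\omega^2/2$. ∎

**Theorem 4.1.** *Suppose that (A) holds, that $(x^0,\lambda^0,w^0)\in\mathcal N(\eta^0)$, and that $0<\varepsilon\le\eta^0$. The algorithm of Figure 1 returns a strictly feasible triple with $x^Tw<\varepsilon$ after*
$$O\left(\big(\sqrt{m+k}+\sqrt\kappa\big)\log^7n\,\log\frac{n\eta^0}\varepsilon\right)$$
*iterations, counting every predictor and corrector step. If $x^0=w^0=e$, one may take $\eta^0=1$.*

**Proof.** By Lemmas 4.1 and 4.7, after $l$ passes through the while loop the triple lies in $\mathcal N(2^{-l}\eta^0)$. Its gap is at most $40n\eta^02^{-l}$, so there are $O(\log(n\eta^0/\varepsilon))$ passes.

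Both $1/t_0$ and $1/\delta_0$ are bounded by polynomials in $n$. Hence $J=O(\vartheta^{-1}\log n)$, and an attempt takes $O(\log^3n)$ iterations. The setup, each product with $R$, and the full step take $O(1)$ iterations each. By Lemma 4.7, a pass takes $O(\vartheta^{-1}\log^4n)$ iterations. Finally, $\vartheta^{-1}=O(\sqrt{m+k}\,\log^3n+\sqrt\kappa)$. ∎

For the trivial choice in (A), this bound is weaker than that of [18] by the factor $\log^7n$. When $x^0=w^0=e$, both bounds are known in advance, so one can run the algorithm with the smaller one.

## 5. Examples with variable size

The examples are analytical, and we report no numerical tests. Throughout, the starting point is as in Theorem 4.1, and $G$ has eigenvalues $\mu_1\ge\dots\ge\mu_n>0$. Its spectral decomposition is computed once and is not counted. We say that the problem has *iteration factor* $\Phi$ if Theorem 4.1 gives $O(\Phi\log^7n\log(n\eta^0/\varepsilon))$ iterations.

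**Corollary 5.1.** *For every $0\le k<n$, the problem has iteration factor $\sqrt{m+k}+\sqrt{\mu_{k+1}/\mu_n}$. If $m=0$, it also has iteration factor $\sqrt k+\sqrt{\mu_1/\mu_{n-k}}$.*

**Proof.** Let $q_j$ be orthonormal eigenvectors of $G$. Then (A) holds with
$$D=\mu_nI,\qquad LL^T=\sum_{j\le k}(\mu_j-\mu_n)q_jq_j^T,\qquad\kappa=\mu_{k+1}/\mu_n.$$
If $m=0$, the equation $w=Gx+r$ is equivalent to $x=G^{-1}w-G^{-1}r$. Exchange the roles of $x$ and $w$, and apply the first claim to $G^{-1}$. ∎

**Example 5.1 (power-law spectra).** Fix $\alpha>0$. Suppose that $\mu_j/\mu_n=O((n/j)^\alpha)$ uniformly in $j$. Alternatively, suppose that $m=0$ and $\mu_1/\mu_{n+1-j}=O((n/j)^\alpha)$. Taking $k=\lfloor n^{\alpha/(\alpha+1)}\rfloor$ gives the iteration factor
$$\sqrt m+n^{\alpha/(2\alpha+2)}.$$
The exponent of $n$ is below $\frac12$ for every $\alpha$.

The $j$th smallest eigenvalue of the Dirichlet grid Laplacian with $n$ nodes has order $j/n$ on a square and $(j/n)^{2/3}$ on a cube. The table applies when $m=0$ and $G$ lies between two constant multiples of the listed matrix in the semidefinite order. No sign condition on the entries of $G$ is needed.

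| Matrix | $\alpha$ | $\min\{\sqrt n,\sqrt{\mu_1/\mu_n}\}$ | New factor |
|---|---|---|---|
| Laplacian on a cube | $2/3$ | $n^{1/3}$ | $n^{1/5}$ |
| Laplacian on a square | $1$ | $n^{1/2}$ | $n^{1/4}$ |
| Squared Laplacian on a square | $2$ | $n^{1/2}$ | $n^{1/3}$ |

**Example 5.2 (perturbed nonnegative least squares).** Let $m=0$ and $G=W^TW$, where $W=W_0+\varsigma n^{-1/2}\Xi$ is $n\times n$. Here $\|W_0\|\le1$, $0<\varsigma\le1$, and $\Xi$ has independent standard normal entries. Then there is an iteration factor, valid for all $r$ at once, whose expectation is $O((n/\varsigma)^{1/3})$.

To prove this, put $j=\lceil(n/\varsigma)^{2/3}\rceil\ge2$. If $j>n/2$, the factor $\sqrt n$ suffices. Otherwise, let $W_1$ consist of the first $n-j$ columns of $W$. Let $\ell_i$ be the distance from its $i$th column to the span of its other columns. The $i$th diagonal entry of $(W_1^TW_1)^{-1}$ is $\ell_i^{-2}$, which is the identity behind the negative second moment method of [16].

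Conditionally on the other columns, $n\ell_i^2/\varsigma^2$ is a noncentral chi-squared variable with $j+1$ degrees of freedom. Hence $\mathbb E\ell_i^{-2}\le n/(\varsigma^2(j-1))$. By eigenvalue interlacing,
$$\mathbb E\frac j{\mu_{n-2j+1}}\le\mathbb E\operatorname{tr}(W_1^TW_1)^{-1}\le\frac{n^2}{\varsigma^2(j-1)}.$$
Since $\mathbb E\mu_1=O(1)$, the Cauchy–Schwarz inequality gives $\mathbb E\sqrt{\mu_1/\mu_{n-2j+1}}=O(n/(\varsigma j))$. Corollary 5.1 with $k=2j-1$ proves the claim.

## 6. Conclusion

Given a diagonal plus rank-$k$ approximation of the Hessian as in (A) and a starting point in a wide neighborhood, the factor $\sqrt n$ in the iteration bound for CQP can be replaced by $(\sqrt{m+k}+\sqrt\kappa)\log^7n$. This is a polynomial improvement for power-law spectra with few equality constraints, and for randomly perturbed nonnegative least squares. The constants and the logarithmic exponent have not been optimized. The result does not improve the worst case over all convex quadratic programs.
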